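\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[letterpaper,margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\kk}{\mathrm k}
\newcommand{\A}{\mathcal A}
\newcommand{\err}{\mathrm{err}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\eps}{\varepsilon}

\title{A Hanson--Wright Inequality for Random Fourier Features}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fast random Fourier features use a structured matrix whose rows are Gaussian but dependent. Mahabadi, Silwal and Wagner recently controlled this dependence by the Brascamp--Lieb inequality, which makes no use of the cosine being even. We show that sums of bounded even functions of correlated Gaussians satisfy the Hanson--Wright inequality, with no smoothness assumption. It follows that every conditionally Gaussian matrix with standard rows preserves Gaussian kernel distances as well as it preserves Euclidean distances, up to absolute constants. We use the inequality to determine the tail of Fastfood. For error $\eps$ and failure probability $\delta$, its simplified form needs $\Theta(\eps^{-2}\log(1/\delta)\min\{\log(1/\delta),d\})$ features in $\R^d$. Thus the $\log d$ term in the known bound can be removed, while the second factor of $\log(1/\delta)$ is necessary. The upper bounds extend to radial kernels and to one-bit features.
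\end{abstract}

\section{Introduction}

Kernel methods become much cheaper when the kernel is replaced by an explicit inner product of moderate dimension. For the Gaussian kernel $\kk(x,y)=\exp(-\norm{x-y}_2^2/2)$, the standard replacement is random Fourier features (RFF) \cite{RR07}. One draws a matrix $V\in\R^{m\times d}$ and sets
\[
F(x)=\frac1{\sqrt m}\oplus_{i}\bigl(\sin((Vx)_i),\cos((Vx)_i)\bigr),
\qquad \err(x,y)=F(x)^TF(y)-\kk(x,y).
\]
With iid $N(0,1)$ entries, $m=O(\eps^{-2}\log(1/\delta))$ rows ensure that
\begin{equation}\label{eq:goal}
\forall\,x,y\in\R^d,\qquad \Pr[|\err(x,y)|>\eps]\le\delta .
\end{equation}

To avoid the $O(md)$ cost of applying $V$, one can give up the independence of its rows. The best known example is Fastfood \cite{LSS13}, which takes time $O((d+m)\log d)$. Its first tail bound deteriorated with $\norm{x-y}_2$, because for a distant pair the features oscillate rapidly as functions of $V$. Mahabadi, Silwal and Wagner \cite{MSW26} removed this dependence using the Brascamp--Lieb inequality. For standard Gaussians $X_1,\dots,X_m$ with correlation matrix $\Sigma$ and functions $f_i:\R\to[-1,1]$, their argument gives
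\begin{equation}\label{eq:bl}
\Pr\Bigl[\Bigl|\sum_i \bigl(f_i(X_i)-\E f_i(X_i)\bigr)\Bigr|\ge t\Bigr]\le 2\exp\Bigl(-\frac{t^2}{2m\norm\Sigma}\Bigr),
\end{equation}
where $\norm\cdot$ is the operator norm.

The same matrix also defines the linear Johnson--Lindenstrauss (JL) map $x\mapsto Vx/\sqrt m$. Its error is governed by $\sum_i(X_i^2-1)$, which fluctuates on the scale $\norm\Sigma_F$ by the Hanson--Wright inequality \cite{HW71}. This can be far below the scale $\sqrt{m\norm\Sigma}$ in \eqref{eq:bl}. If all correlations equal $m^{-1/2}$, the two scales are about $m^{1/2}$ and $m^{3/4}$. We ask whether this gap is real. \emph{Can a matrix with dependent Gaussian rows be worse as a Fourier feature map than it is as a JL map?}

\paragraph{Our results.}
It cannot. We prove that the Hanson--Wright inequality survives when the squares are replaced by arbitrary bounded even functions, and that the tail of such a sum is dominated by the tail of the sum of squares. We then determine, up to absolute constants and for all $m$ and $d$, the worst-case tail of the Fastfood map analyzed in \cite{MSW26}. We do the same for Fastfood with independent blocks, as in \cite{LSS13}; see Table~\ref{tbl:main}. The two are not equivalent. For $d\le1/\eps^2$, independent blocks match iid sampling, whereas sharing one sign matrix among the blocks costs a factor of $\min\{\log(1/\delta),d\}$.

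\paragraph{Applications.}
Section~\ref{sec:apps} proves the same upper bounds for one-bit features and for kernel density estimation.

\paragraph{Conventions.}
The letters $c,C$ denote positive absolute constants that may change from line to line. We write $A\asymp B$ for $cB\le A\le CB$, and $\norm Y_{L_p}=(\E|Y|^p)^{1/p}$. The letter $\gamma$ denotes a standard normal variable.

\subsection{Formal statement of results}

\begin{table}[t]
\caption{Number of rows $m$ for the guarantee \eqref{eq:goal}. Here $\ell=\log(1/\delta)$, and $\Delta$ bounds $\norm{x-y}_2$. In the last line $m$ ranges over multiples of $d$.}\label{tbl:main}
\begin{center}
\begin{tabular}{lll}
\toprule
\textsc{Reference}&\textsc{Matrix}&\textsc{Rows}\\
\midrule
\cite{RR07}&iid Gaussian&$O(\ell/\eps^2)$\\
\cite{LSS13}&Fastfood&$\widetilde O(\Delta^2/\eps^2)$\\
\cite{MSW26}&simplified Fastfood&$O(\ell(\ell+\log d)/\eps^2)$\\
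\midrule
Theorem~\ref{thm:ff}(a)&simplified Fastfood&$\Theta(\ell\min\{\ell,d\}/\eps^2)$\\
Theorem~\ref{thm:ff}(b)&independent-block Fastfood&$\Theta(d+\ell/\eps^2+\ell\sqrt d/\eps)$\\
\bottomrule
\end{tabular}
\end{center}
\end{table}

We begin with the general inequality. The matrix $\Sigma$ may be singular.

\begin{theorem}\label{thm:hw}
Let $X\sim N(0,\Sigma)$ in $\R^m$ with $\Sigma_{ii}=1$, and let $f_1,\dots,f_m:\R\to[-1,1]$ be measurable. Put $S=\sum_i(f_i(X_i)-\E f_i(X_i))$ and $a_i=\E[X_if_i(X_i)]$. For all $t>0$,
\begin{equation}\label{eq:hw}
\Pr[|S|\ge t]\le2\exp\Bigl(-\min\Bigl\{\frac{t^2}{8a^T\Sigma a+768\norm\Sigma_F^2},\ \frac t{64\norm\Sigma}\Bigr\}\Bigr).
\end{equation}
If every $f_i$ is even, then $a=0$, and moreover
\begin{equation}\label{eq:dom}
\Pr[|S|>Ct]\le C\Pr\Bigl[\Bigl|\sum_i(X_i^2-1)\Bigr|>t\Bigr].
\end{equation}
\end{theorem}

Since $|S|\le2m$, and both $a^T\Sigma a$ and $\norm\Sigma_F^2$ are at most $m\norm\Sigma$, \eqref{eq:hw} implies \eqref{eq:bl} up to the constant in the exponent.

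Call a random matrix $V$ a \emph{Gaussian design} if, conditioned on some random seed, its entries are jointly Gaussian and each row is $N(0,I_d)$. Examples are Fastfood and Gaussian circulant or Toeplitz matrices, with or without random column signs. Note that $|\err(x,y)|/(1-\kk(x,y))$ is the relative error of $\norm{F(x)-F(y)}_2^2$ as an estimate of the squared kernel distance $2-2\kk(x,y)$.

\begin{theorem}\label{thm:jl}
Let $V$ be a Gaussian design and $z$ a unit vector. Let $J(t)=\Pr\bigl[\,|\frac1m\norm{Vz}_2^2-1|>t\,\bigr]$. For all $t>0$,
\[
J(t)\ \le\ \sup_{x-y=rz,\ r>0}\ \Pr\Bigl[\frac{|\err(x,y)|}{1-\kk(x,y)}>t\Bigr]\ \le\ C\,J(t/C).
\]
\end{theorem}

For Fastfood, $d$ is a power of 2 and $H$ is the normalized Walsh--Hadamard matrix. Let $G_j$ be diagonal with iid $N(0,1)$ entries, let $B$ and $B_j$ be diagonal with iid random signs, and let $\Pi_j$ be uniformly random permutation matrices, all independent.
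\begin{itemize}
\item \emph{Simplified Fastfood} \cite{MSW26} stacks the blocks $\sqrt d\,HG_jHB$ and keeps the first $m$ rows.
\item \emph{Independent-block Fastfood} \cite{LSS13} stacks $m/d$ blocks $\sqrt d\,HG_j\Pi_jHB_j$, where $d$ divides $m$.
\end{itemize}
In both cases the seed consists of the signs and permutations.

\begin{theorem}\label{thm:ff}
For every $p\ge2$ we have $\sup_{x,y}\norm{\err(x,y)}_{L_p}\asymp\omega(p)$, where
\begin{enumerate}
\item[(a)] $\omega(p)=\min\bigl\{1,\sqrt{p\min\{p,d\}/m}\bigr\}$ for simplified Fastfood,
\item[(b)] $\omega(p)=\min\bigl\{1,\sqrt{p/m}+p\sqrt d/m\bigr\}$ for independent-block Fastfood.
\end{enumerate}
For $\eps,\delta$ below an absolute constant, \eqref{eq:goal} holds if $\eps\ge C\omega(\log(1/\delta))$ and fails if $\eps\le c\,\omega(\log(1/\delta))$.
\end{theorem}

Next let $\kk$ be any continuous positive definite radial kernel on $\R^d$ with $\kk(x,x)=1$. Following \cite{LSS13,MSW26}, its feature map is obtained by rescaling the $i$th row of $V$ to have length $R_i$. The $R_i$ are iid copies of the length of a sample from the spectral measure of $\kk$.

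\begin{theorem}\label{thm:radial}
For every such kernel and both forms of Fastfood, the rescaled map satisfies $\norm{\err(x,y)}_{L_p}\le C\omega(p)$ for all $x,y$ and all $p\ge2$.
\end{theorem}

The lower bound in Theorem~\ref{thm:ff}(a) comes from a rare choice of signs. Our last theorem shows that a fixed dataset can force the same loss with constant probability, so a union bound over pairs is also tight.

\begin{theorem}\label{thm:set}
For all $m$, $d$ and $M\ge C$, there is a set of at most $M$ points in $\R^d$ such that, with probability at least $1/2$, simplified Fastfood has $|\err(x,y)|\ge c\,\omega(\log M)$ for the Gaussian kernel on some pair in the set.
\end{theorem}

\subsection{Techniques}

The obstacle in Theorem~\ref{thm:hw} is that $S$ has no usable derivatives. We therefore integrate the $f_i$. Stein's equation writes $f_i-\E f_i$ as $sh_i(s)-h_i'(s)$, where $h_i$ is Lipschitz as soon as $f_i$ is bounded. If $X_i=w_i^Tg$ for a standard Gaussian vector $g$, then $S$ is the Gaussian divergence of the vector field $U(g)=\sum_ih_i(w_i^Tg)w_i$. The change of variables $g\mapsto g-\lambda U(g)$ has density $e^{\lambda S}$ to first order in $\lambda$. The remaining terms involve only $U$ and its Jacobian, whose operator and Frobenius norms are controlled by those of $\Sigma$. Evenness enters once: it makes $U$ odd, hence centered.

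For Fastfood it remains to bound the moments of $\norm\Sigma_F$ and $\norm\Sigma$ over the signs. The operator norm, which is the source of the $\log d$ in \cite{MSW26}, now appears only in a term where a crude estimate suffices. The lower bounds use an event of probability $2^{-k}$ on which the rank of $\Sigma$ drops by a factor of $k$.

\subsection{Related work}

The closest work is \cite{MSW26}; see \cite{CDP15} for the form of Brascamp--Lieb behind \eqref{eq:bl}. That the \emph{variance} of a sum of even functions is controlled by $\norm\Sigma_F^2$ is classical and underlies the Breuer--Major theorem \cite{BM83}. Wagner \cite{Wag26} used this bound for a fourth-order term in Fastfood. For functions with bounded second derivatives, tails of Hanson--Wright type follow from \cite{AW15}, but for $\cos(rs)$ those bounds deteriorate as $r$ grows. We are not aware of an earlier version that assumes only boundedness.

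The change-of-variables formula in terms of the divergence is due to Ramer \cite{Ram74}. Its use for exponential integrability is known in Malliavin calculus (see \cite{UZ00}), and Lemma~\ref{lem:field} is a quantitative form of that argument. Maps assembled from one-dimensional pieces along the $w_i$ also drive Barthe's proof of Brascamp--Lieb \cite{Bar98}. Our contribution to the method is to take solutions of Stein's equation as the pieces.

Relative error for kernel distances under iid features was studied in \cite{CP17}, and general structured Gaussian features in \cite{CS16}. A bound with a squared logarithm for linear circulant JL maps appears in \cite{Vyb11}. Indicators of subspaces are familiar hard inputs for Hadamard transforms; see, e.g., \cite{BKW22}. Analyses of circulant one-bit features in \cite{YBK18,DS18} assume spread-out inputs or $m$ small compared with $d$. Other fast one-bit constructions were given recently in \cite{KN26,Smo26}.

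\section{Gaussian designs: technical background}\label{sec:bg}

Write $x-y=rz$ with $\norm z_2=1$ and $r>0$; for $x=y$ the error is zero. Let $X=Vz$. Given the seed, $X\sim N(0,\Sigma)$ with $\Sigma_{ii}=1$, and
\begin{equation}\label{eq:err}
\err(x,y)=\frac1m\sum_i\bigl(\cos(rX_i)-e^{-r^2/2}\bigr).
\end{equation}
We can write $X_i=w_i^Tg$, where $g\sim N(0,I_n)$ and the $w_i$ are unit vectors with Gram matrix $\Sigma$. The matrices $\sum_iw_iw_i^T$ and $\Sigma$ have the same nonzero eigenvalues. We set
\[
\Gamma_p(\Sigma)=\sqrt p\,\norm\Sigma_F+p\norm\Sigma .
\]
For a Lipschitz map $U:\R^n\to\R^n$ with Jacobian $DU$, the \emph{Gaussian divergence} is defined almost everywhere by
\[
\A U(v)=v^TU(v)-\tr DU(v).
\]

We use two descriptions of a Fastfood block. Index coordinates by $0,\dots,d-1$, identified with $\mathbb F_2^{\log_2d}$ through binary expansion, so that $H_{il}=d^{-1/2}(-1)^{\langle i,l\rangle}$. Let $g$ be the diagonal of $G$. First,
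\begin{equation}\label{eq:block}
\sqrt d\,HG\Pi HBz=\sqrt d\,H\diag(u)g,\qquad u=\Pi HBz .
\end{equation}
So the covariance of a full block has eigenvalues $du_l^2$, and its spectrum does not depend on $\Pi$. Second, $\hat g=Hg$ is standard Gaussian, and $\sqrt d\,H_{il}H_{la}=H_{i-a,l}$ with subtraction in the group. Hence
\begin{equation}\label{eq:conv}
(\sqrt d\,HGHBz)_i=\sum_a\hat g_{i-a}(Bz)_a .
\end{equation}
The right-hand side of \eqref{eq:conv} over the group $\mathbb Z/d\mathbb Z$, restricted to any fixed $m\le d$ rows, defines the \emph{signed circulant} design.

\section{Hanson--Wright for bounded functions (Theorems~\ref{thm:hw} and~\ref{thm:jl})}

\subsection{Preliminaries}

The following three facts are classical.

\begin{lemma}[Maurey--Pisier {\cite{Pis86}}]\label{lem:mp}
Let $U:\R^n\to\R^n$ be Lipschitz, let $\Psi:\R^n\to\R$ be convex, and let $g,g'\sim N(0,I_n)$ be independent. Then $\E\Psi(U(g)-\E U(g))\le\E\Psi(\frac\pi2DU(g)g')$.
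\end{lemma}

\begin{lemma}[Paley--Zygmund]\label{lem:pz}
If $p\ge2$ and $0<\norm Y_{L_{2p}}<\infty$, then
$\Pr[|Y|>\frac12\norm Y_{L_p}]\ge\frac12(\norm Y_{L_p}/\norm Y_{L_{2p}})^{2p}$.
\end{lemma}

\begin{lemma}[Stein's equation \cite{Ste86}]\label{lem:stein}
For measurable $f:\R\to[-1,1]$ there is a $4$-Lipschitz function $h$ with $sh(s)-h'(s)=f(s)-\E f(\gamma)$ almost everywhere and $\E h(\gamma)=\E[\gamma f(\gamma)]$. If $f$ is even then $h$ is odd.
\end{lemma}
\begin{proof}
Let $\bar f=f-\E f(\gamma)$, so $|\bar f|\le2$, and set
\[
h(s)=e^{s^2/2}\int_s^\infty\bar f(y)e^{-y^2/2}\,dy=-e^{s^2/2}\int_{-\infty}^s\bar f(y)e^{-y^2/2}\,dy .
\]
Differentiation gives the equation, and comparing the two formulas gives the parity. Since $|s|\int_{|s|}^\infty e^{-y^2/2}dy\le e^{-s^2/2}$, we have $|sh(s)|\le2$ and thus $|h'|\le4$. Gaussian integration by parts gives $\E[\gamma f(\gamma)]=\E[\gamma^2h(\gamma)-\gamma h'(\gamma)]=\E h(\gamma)$.
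\end{proof}

\subsection{Concentration of the Gaussian divergence}

\begin{lemma}\label{lem:field}
Let $U:\R^n\to\R^n$ be Lipschitz, with $\norm{DU}\le K$ and $\norm{DU}_F\le\Phi$ almost everywhere. Let $g\sim N(0,I_n)$, $S=\A U(g)$ and $\mu=\E U(g)$. For all $t>0$,
\begin{equation}\label{eq:fieldtail}
\Pr[|S|\ge t]\le2\exp\Bigl(-\min\Bigl\{\frac{t^2}{8\norm\mu_2^2+48\Phi^2},\ \frac t{16K}\Bigr\}\Bigr).
\end{equation}
If $U$ is odd, then for all $p\ge2$,
\begin{equation}\label{eq:fieldmom}
\Pr[|S|\ge16(\sqrt p\,\Phi+pK)]\le2e^{-p}\qquad\text{and}\qquad\norm S_{L_p}\le C(\sqrt p\,\Phi+pK).
\end{equation}
\end{lemma}
\begin{proof}
Fix $|s|\le1/(8K)$ and let $T(v)=v-2sU(v)$. Since $U$ is $K$-Lipschitz, $T$ is injective. Let $\varphi$ be the standard Gaussian density on $\R^n$. The area formula gives $\int\varphi(T(v))|\det DT(v)|\,dv\le1$, that is,
\[
\E\Bigl[\exp\bigl(2s\,g^TU(g)-2s^2\norm{U(g)}_2^2\bigr)\,\bigl|\det(I-2sDU(g))\bigr|\Bigr]\le1 .
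\]
The complex eigenvalues $\alpha_j$ of $2sDU$ have modulus at most $1/2$, so $\log|1-\alpha_j|\ge-\operatorname{Re}\alpha_j-|\alpha_j|^2$. By Schur's inequality, $\sum_j|\alpha_j|^2\le4s^2\Phi^2$. Hence $|\det(I-2sDU)|\ge\exp(-2s\tr DU-4s^2\Phi^2)$, and
\begin{equation}\label{eq:cov}
\E\exp\bigl(2sS-2s^2\norm{U(g)}_2^2\bigr)\le\exp(4s^2\Phi^2).
\end{equation}

Next we control $\norm{U(g)}_2^2$. Let $\sigma_j$ be the singular values of $DU(g)$. Apply Lemma~\ref{lem:mp} and integrate over $g'$:
\[
\E e^{4s^2\norm{U(g)-\mu}_2^2}\le\E e^{\pi^2s^2\norm{DU(g)g'}_2^2}=\E\prod_j(1-2\pi^2s^2\sigma_j^2)^{-1/2}\le e^{2\pi^2s^2\Phi^2}.
\]
The last step uses $2\pi^2s^2K^2\le1/2$ and $(1-y)^{-1/2}\le e^y$ on $[0,1/2]$. Since $\norm U_2^2\le2\norm\mu_2^2+2\norm{U-\mu}_2^2$, we obtain
\begin{equation}\label{eq:usq}
\E\exp\bigl(2s^2\norm{U(g)}_2^2\bigr)\le\exp\bigl(4s^2\norm\mu_2^2+2\pi^2s^2\Phi^2\bigr).
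\end{equation}
By Cauchy--Schwarz, $\E e^{sS}$ is at most the geometric mean of the left-hand sides of \eqref{eq:cov} and \eqref{eq:usq}. Thus $\E e^{sS}\le e^{\nu s^2}$ with $\nu=2\norm\mu_2^2+12\Phi^2$. Markov's inequality at $s=\pm\min\{t/(2\nu),1/(8K)\}$ gives \eqref{eq:fieldtail}.

If $U$ is odd then $\mu=0$. The first part of \eqref{eq:fieldmom} follows by substitution, and the second by integrating \eqref{eq:fieldtail}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:hw}}

Let $h_1,\dots,h_m$ be $L$-Lipschitz functions and define $U(v)=\sum_ih_i(w_i^Tv)w_i$. Almost surely $DU(g)=\sum_ih_i'(X_i)w_iw_i^T$. Since the $w_i$ are unit vectors,
\begin{equation}\label{eq:ridge}
\A U(g)=\sum_i\bigl(X_ih_i(X_i)-h_i'(X_i)\bigr).
\end{equation}
The matrix $DU$ lies between $\pm L\sum_iw_iw_i^T$ in the semidefinite order. Therefore
\begin{equation}\label{eq:ridgenorms}
\norm{DU}\le L\norm\Sigma,\qquad \norm{DU}_F^2=\sum_{i,j}h_i'(X_i)h_j'(X_j)\Sigma_{ij}^2\le L^2\norm\Sigma_F^2 .
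\end{equation}
Take the $h_i$ from Lemma~\ref{lem:stein}. Then $L=4$, $\A U(g)=S$, and $\norm{\E U(g)}_2^2=\norm{\sum_ia_iw_i}_2^2=a^T\Sigma a$. So \eqref{eq:fieldtail} gives \eqref{eq:hw}. If the $f_i$ are even then the $h_i$ are odd, and \eqref{eq:dom} is a case of the following lemma.

\begin{lemma}\label{lem:dom}
Let the $h_i$ be odd and $L$-Lipschitz, let $S$ be the sum in \eqref{eq:ridge}, and let $Q=\sum_i(X_i^2-1)$. For all $p\ge2$ and $t>0$,
\[
\norm S_{L_p}\le CL\,\Gamma_p(\Sigma),\qquad \norm Q_{L_p}\asymp\Gamma_p(\Sigma),\qquad \Pr[|S|>CLt]\le C\Pr[|Q|>t].
\]
\end{lemma}
\begin{proof}
The first claim follows from \eqref{eq:fieldmom} and \eqref{eq:ridgenorms}. Taking $h_i(s)=s$ gives the upper bound on $\norm Q_{L_p}$.

For the lower bound, write $Q=\sum_j\lambda_j(\xi_j^2-1)$, where the $\lambda_j\ge0$ are the eigenvalues of $\Sigma$ and the $\xi_j$ are iid standard normal. The difference of two independent copies of $Q$ is distributed as $2\sum_j\lambda_j\eta_j\eta_j'$, with $\eta_j,\eta_j'$ iid standard normal. Conditioning on $\eta$,
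\[
\norm Q_{L_p}\ge\norm\gamma_{L_p}\Bigl\|\Bigl(\sum_j\lambda_j^2\eta_j^2\Bigr)^{1/2}\Bigr\|_{L_p}\ge\norm\gamma_{L_p}\max\bigl\{\norm\Sigma_F,\ \norm\gamma_{L_p}\norm\Sigma\bigr\}\ge c\,\Gamma_p(\Sigma),
\]
because $\norm\gamma_{L_p}\ge c\sqrt p$.

Since $\Gamma_{Ap}\le A\Gamma_p$ for $A\ge1$, Lemma~\ref{lem:pz} gives constants $c_1>0$ and $C_1\ge1$ such that $\Pr[|Q|>c_1\Gamma_p]\ge e^{-C_1p}$ for all $p\ge2$. If $t\le c_1\Gamma_2$, the last claim holds as soon as $C\ge e^{2C_1}$. Otherwise choose $p$ with $t=c_1\Gamma_p$. Then $\Gamma_{C_1p}\le C_1t/c_1$, and \eqref{eq:fieldmom} gives
\[
\Pr[|S|>16LC_1t/c_1]\le2e^{-C_1p}\le2\Pr[|Q|>t].\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:jl}}\label{sec:jl}

For the cosine, Stein's equation has a solution with a better Lipschitz constant. Let
\[
h(s)=r\int_0^1\sin(r\tau s)\,e^{-r^2(1-\tau^2)/2}\,d\tau .
\]
This function is odd, and
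\begin{align*}
sh(s)-h'(s)&=-\int_0^1\frac{d}{d\tau}\Bigl[\cos(r\tau s)\,e^{-r^2(1-\tau^2)/2}\Bigr]d\tau=e^{-r^2/2}-\cos(rs),\\
|h'(s)|&\le\int_0^1r^2\tau\,e^{-r^2(1-\tau^2)/2}\,d\tau=1-e^{-r^2/2}.
\end{align*}
By \eqref{eq:err}, Lemma~\ref{lem:dom} applies conditionally on the seed, with $S=-m\cdot\err(x,y)$ and $L=1-\kk(x,y)$. Its last inequality is preserved by averaging over the seed, which proves the upper bound.

As $r\to0$, the ratio $-\err(x,y)/(1-\kk(x,y))$ tends to $\frac1m\sum_iX_i^2-1$ for every realization of $V$. Fatou's lemma gives the lower bound. \qed

\section{Upper bounds for Fastfood (Theorem~\ref{thm:ff})}\label{sec:upper}

\subsection{Preliminaries}

\begin{lemma}[Talagrand \cite{Tal88}]\label{lem:tal}
Let $\mathcal N$ be a seminorm on $\R^d$ with $\mathcal N(\beta)\le\sigma\norm\beta_2$, and let $b$ be uniform in $\{\pm1\}^d$. For $p\ge2$, $\norm{\mathcal N(b)}_{L_p}\le\E\mathcal N(b)+C\sigma\sqrt p$.
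\end{lemma}

\begin{lemma}[Bernstein's inequality; see \cite{Ver18}]\label{lem:bern}
Let $Y_1,\dots,Y_q$ be independent and centered, with $\norm{Y_j}_{L_p}\le\sigma p$ for all $p\ge2$. Then $\norm{\sum_jY_j}_{L_p}\le C\sigma(\sqrt{pq}+p)$ for all $p\ge2$.
\end{lemma}

\subsection{The covariance of one block}

\begin{lemma}\label{lem:cov}
Let $\Sigma$ be the covariance, given $B$, of any fixed $m\le d$ coordinates of the convolution in \eqref{eq:conv}, over any abelian group of order $d$. For all unit vectors $z$ and all $p\ge2$,
\[
\bigl\|\norm\Sigma_F\bigr\|_{L_p}\le C\sqrt{mp},\qquad\bigl\|\norm\Sigma\bigr\|_{L_p}\le C(\sqrt m+p).
\]
\end{lemma}
\begin{proof}
For $v\in\R^d$, let $Z(v)$ be the $m\times d$ matrix with entries $v_{i-l}$, where $i$ ranges over the chosen coordinates. Then $\Sigma=Z(Bz)Z(Bz)^T$. Let $\mathcal N(v)=\norm{Z(v)Z(v)^T}_F^{1/2}$ be the Schatten $4$-norm of $Z(v)$. Each $Z(e_a)$ is a submatrix of a permutation matrix, so $\norm{Z(v)}\le\norm v_1$. Consequently
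\begin{equation}\label{eq:l1l2}
\mathcal N(v)^4\le\norm{Z(v)}^2\norm{Z(v)}_F^2\le m\norm v_1^2\norm v_2^2 .
\end{equation}

Let $b$ be the diagonal of $B$. The $(i,j)$ entry of $Z(Bv)Z(Bv)^T$ is $\rho(j-i)$, where $\rho(s)=\sum_ab_ab_{a+s}v_av_{a+s}$. For $s\ne0$, each unordered pair $\{a,a+s\}$ occurs at most twice in this sum, so $\E\rho(s)^2\le2\sum_av_a^2v_{a+s}^2$. Also $\rho(0)=\norm v_2^2$. Summing over $s$ within each row gives
\begin{equation}\label{eq:mean}
\E\,\mathcal N(Bv)^4\le3m\norm v_2^4 .
\end{equation}

We split $z$ as is customary for Rademacher sums \cite{Mon90}. Let $z'$ keep the $\min\{d,\lceil p\rceil\}$ coordinates of largest magnitude, and let $z''=z-z'$. Then $\norm{z'}_1^2\le2p$, so \eqref{eq:l1l2} gives $\mathcal N(Bz')\le(2mp)^{1/4}$ for every $B$. Moreover $\norm{z''}_\infty\le p^{-1/2}$. For $\beta\in\R^d$, the vector $\diag(\beta)z''$ therefore has $\ell_1$-norm at most $\norm\beta_2$ and $\ell_2$-norm at most $p^{-1/2}\norm\beta_2$. By \eqref{eq:l1l2}, the seminorm $\beta\mapsto\mathcal N(\diag(\beta)z'')$ satisfies the hypothesis of Lemma~\ref{lem:tal} with $\sigma=(m/p)^{1/4}$. Together with \eqref{eq:mean},
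\[
\norm{\mathcal N(Bz)}_{L_{2p}}\le(2mp)^{1/4}+(3m)^{1/4}+C\sqrt p\,(m/p)^{1/4}\le C(mp)^{1/4}.
\]
Squaring proves the first claim.

The seminorm $\beta\mapsto\norm{Z(\diag(\beta)z)}$ is at most $\norm\beta_2$, and its mean at $b$ is at most $\E\mathcal N(Bz)\le(3m)^{1/4}$. Applying Lemma~\ref{lem:tal} with exponent $2p$ and squaring proves the second claim.
\end{proof}

\subsection{Proof of the upper bounds in Theorem~\ref{thm:ff}}\label{sec:ffproof}

Let $S=m\cdot\err(x,y)$. By Section~\ref{sec:jl} and the first claim of Lemma~\ref{lem:dom}, applied conditionally on the seed,
\begin{equation}\label{eq:key}
\norm S_{L_p}\le C\norm{\Gamma_p(\Sigma)}_{L_p}\quad\text{for all }p\ge2,\qquad\text{and}\qquad|S|\le2m .
\end{equation}

\paragraph{Simplified Fastfood.}
The bounds of Lemma~\ref{lem:cov} also hold for $m>d$. Indeed, $\Sigma$ is then block diagonal with at most $2m/d$ blocks, each a principal submatrix of the covariance $\Sigma_0$ of a full block. So $\norm\Sigma_F\le\sqrt{2m/d}\,\norm{\Sigma_0}_F$ and $\norm\Sigma=\norm{\Sigma_0}$. Thus $\norm{\Gamma_p(\Sigma)}_{L_p}\le C(p\sqrt m+p^2)$ for every $m$.

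We also always have $\norm\Sigma\le d$, hence $\norm\Sigma_F^2\le md$ and $\Gamma_p(\Sigma)\le\sqrt{pdm}+pd$. With $p^*=p\min\{p,d\}$, the two estimates give
\begin{equation}\label{eq:gamma}
\norm{\Gamma_p(\Sigma)}_{L_p}\le C\bigl(\sqrt{p^*m}+p^*\bigr).
\end{equation}
If $p^*\le m$, this yields $\norm S_{L_p}\le C\sqrt{p^*m}$. Otherwise we use $|S|\le2m$. This proves the upper bound in (a).

\paragraph{Independent blocks.}
Write $S=\sum_{j\le m/d}S_j$, where the block sums $S_j$ are independent and centered. By \eqref{eq:block}, the permutation does not change $\Gamma_p$ of a block. The preceding argument with $m=d$ therefore gives $\norm{S_j}_{L_p}\le Cp\sqrt d$ for all $p\ge2$. By Lemma~\ref{lem:bern}, $\norm S_{L_p}\le C(\sqrt{pm}+p\sqrt d)$. Together with $|S|\le2m$, this proves the upper bound in (b). \qed

\medskip
This proof used only \eqref{eq:key}, for the whole sum and for single blocks, and in (b) that the block sums are independent and centered. We reuse it twice below.

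\section{Other radial kernels (Theorem~\ref{thm:radial})}

\subsection{A vector field for the sphere}

Rescaling the rows replaces $g$ by $g/\norm g_2$. We handle this with a field that is tangent to spheres and homogeneous of degree one.

\begin{lemma}\label{lem:sphere}
Let $w_1,\dots,w_m\in\R^n$ be unit vectors with Gram matrix $\Sigma$, and let $f_i:[-1,1]\to[-1,1]$ be even and measurable. Let $\bar f_i=f_i-\E f_i(w_i^T\Theta)$, where $\Theta$ is uniform on the unit sphere. There is an odd Lipschitz map $U:\R^n\to\R^n$ such that almost everywhere
\[
\A U(v)=\sum_i\bar f_i\bigl(w_i^Tv/\norm v_2\bigr),\qquad\norm{DU}\le32\norm\Sigma,\qquad\norm{DU}_F\le32\norm\Sigma_F .
\]
\end{lemma}
\begin{proof}
For $n=1$ take $U=0$. For $n\ge2$, the density of $w_i^T\Theta$ is proportional to $(1-s^2)^{(n-3)/2}$. On $(-1,1)$ define
\[
h_i(s)=(1-s^2)^{-(n-1)/2}\int_s^1\bar f_i(y)(1-y^2)^{(n-3)/2}\,dy .
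\]
Since $\bar f_i$ is even and centered, $h_i$ is odd. Differentiating,
\begin{equation}\label{eq:sphstein}
(n-1)s\,h_i(s)-(1-s^2)h_i'(s)=\bar f_i(s).
\end{equation}
For $s\ge0$, using $s\le y$ inside the integral gives $(n-1)|sh_i(s)|\le2$. This extends to $s<0$ by parity, and \eqref{eq:sphstein} then gives $(1-s^2)|h_i'(s)|\le4$. These bounds imply $|h_i(s)|\le8|s|$: use the second one and $h_i(0)=0$ when $s^2\le1/2$, and the first one otherwise.

For $v\ne0$ write $\theta=v/\norm v_2$, $P=I-\theta\theta^T$, $s_i=w_i^T\theta$ and $\tilde w_i=Pw_i$, so that $\norm{\tilde w_i}_2^2=1-s_i^2$. Let
\[
U_i(v)=h_i(s_i)\bigl(\norm v_2\,w_i-s_iv\bigr)=h_i(s_i)\norm v_2\,\tilde w_i ,
\]
and set $U_i=0$ on the line $\R w_i$. This map is odd and continuous. Off that line it is locally Lipschitz, and $\nabla s_i=\tilde w_i/\norm v_2$ gives
\[
DU_i=h_i'(s_i)\,\tilde w_i\tilde w_i^T+h_i(s_i)\bigl(\tilde w_i\theta^T-\theta\tilde w_i^T\bigr)-s_ih_i(s_i)P .
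\]
This is bounded, so $U_i$ is Lipschitz. We have $v^TU_i(v)=0$, and $\tr DU_i=-\bar f_i(s_i)$ by \eqref{eq:sphstein}. Hence $U=\sum_iU_i$ has the required divergence.

Let $K=\norm\Sigma$ and $\Phi=\norm\Sigma_F\ge K$, and note that $\sum_is_i^2\le K$. We sum the three terms of $DU_i$ separately.
\begin{itemize}
\item The first terms with $s_i^2\le1/2$ add up to $P(\sum h_i'w_iw_i^T)P$ with $|h_i'|\le8$. As in \eqref{eq:ridgenorms}, the operator and Frobenius norms are at most $8K$ and $8\Phi$. There are at most $2K$ other indices, and each adds at most $4$ to either norm.
\item The second terms add up to $y\theta^T-\theta y^T$, where $y=P\sum_ih_i(s_i)w_i$ is orthogonal to $\theta$. Since $\norm y_2\le\sqrt K(\sum_ih_i(s_i)^2)^{1/2}\le8K$, both norms are at most $12K$.
\item The third terms add up to $\alpha P$ with $|\alpha|\le2m/(n-1)\le4m/n$. Since $\Sigma$ has trace $m$ and rank at most $n$, we have $m/n\le K$ and $m/\sqrt n\le\Phi$. The two norms are thus at most $4K$ and $4\Phi$.
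\end{itemize}
The totals are at most $32K$ and $32\Phi$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:radial}}

Every row in block $j$ has length $\norm{g_j}_2$, where $g_j$ is the diagonal of $G_j$. By \eqref{eq:block}, a row $i$ in this block contributes $Y_i=\cos(rR_i\,w_i^Tg_j/\norm{g_j}_2)$ to $mF(x)^TF(y)$. Here the $w_i\in\R^d$ are unit vectors whose Gram matrix is the corresponding block of $\Sigma$.

Let $\bar Y_i$ be the mean of $Y_i$ given the seed and the radii. It depends only on $R_i$, so the $\bar Y_i$ are iid and bounded by $1$. The spectral measure of a radial kernel is rotation invariant, so it is the law of each rescaled row, and $\E\bar Y_i=\kk(x,y)$. By Hoeffding's inequality,
\[
\Bigl\|\frac1m\sum_i\bar Y_i-\kk(x,y)\Bigr\|_{L_p}\le C\min\{1,\sqrt{p/m}\}\le C\omega(p).
\]

Now condition on the radii and let $S=\sum_i(Y_i-\bar Y_i)$. For a fixed seed, apply Lemma~\ref{lem:sphere} in each block with $f_i(s)=\cos(rR_is)$, and take the direct sum of the fields. The result is an odd field with divergence $S$. Its Jacobian is block diagonal, with norms at most $32\norm\Sigma$ and $32\norm\Sigma_F$. Lemma~\ref{lem:field} gives \eqref{eq:key}, for $S$ and for each block. Section~\ref{sec:ffproof} then gives $\norm S_{L_p}\le Cm\,\omega(p)$ uniformly in the radii. The triangle inequality finishes the proof. \qed

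\section{Lower bounds: Proofs of Theorems~\ref{thm:ff} and~\ref{thm:set}}

Features generated by few Gaussians cannot concentrate well, because shrinking all of those Gaussians is a cheap change of measure.

\begin{lemma}\label{lem:rank}
Let $X_1,\dots,X_N$ be standard normal variables that are linear functions of $\xi\sim N(0,I_n)$. For $p\ge2$, the sum $S=\sum_i(\cos X_i-e^{-1/2})$ satisfies $\norm S_{L_p}\ge\frac N9\min\{1,\sqrt{p/n}\}$.
\end{lemma}
\begin{proof}
Let $\tau=\frac12\min\{1,\sqrt{p/n}\}$, and let $\Lambda$ be the density of $N(0,(1-\tau)I_n)$ with respect to $N(0,I_n)$. Then $\E\Lambda=1$ and $\E\Lambda^2=(1-\tau^2)^{-n/2}\le e^{n\tau^2}\le e^{p/4}$. Interpolating between $L_1$ and $L_2$ gives $\norm\Lambda_{L_{p/(p-1)}}\le(\E\Lambda^2)^{1/p}\le e^{1/4}$. By H\"older's inequality,
\[
e^{1/4}\norm S_{L_p}\ge\E[\Lambda S]=N\bigl(e^{-(1-\tau)/2}-e^{-1/2}\bigr)\ge Ne^{-1/2}\tau/2 .
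\]
The claim follows since $e^{-3/4}/4>1/9$.
\end{proof}

For a power of two $k\le d$, let $z_k=k^{-1/2}(e_0+\dots+e_{k-1})$. Its support is a subgroup of $\mathbb F_2^{\log_2d}$. The event $Bz_k=z_k$ has probability $2^{-k}$, and it has two effects.
\begin{enumerate}
\item[(i)] By \eqref{eq:conv}, each coordinate of a simplified block is the normalized sum of $\hat g$ over a coset of the subgroup. So simplified Fastfood has $(Vz_k)_i=\xi_{\lfloor i/k\rfloor}$ for $0\le i<m$, with iid standard normal $\xi_0,\xi_1,\dots$.
\item[(ii)] The vector $Hz_k$ has $d/k$ nonzero entries. By \eqref{eq:block}, the output of a block depends on only $d/k$ Gaussians, for any permutation.
\end{enumerate}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:ff}]
We take $x-y=z_k$ for a suitable $k$, and write $S=m\cdot\err(x,y)$.

For (a), let $k$ be the largest power of two that is at most $\min\{p,d\}$. Restricting to the event $Bz_k=z_k$ loses a factor of at most $2^{k/p}\le2$ in the $L_p$-norm. By (i) and Lemma~\ref{lem:rank},
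\[
\norm S_{L_p}\ge\frac m{18}\min\Bigl\{1,\sqrt{p/\lceil m/k\rceil}\Bigr\}\ge c\,m\,\omega(p).
\]

For (b), let $k$ be the largest power of two that is at most $\min\{p,\sqrt d\}$. Lemma~\ref{lem:rank} with $n=m$, applied for each seed, gives $\norm S_{L_p}\ge c\min\{m,\sqrt{pm}\}$. It remains to show $\norm S_{L_p}\ge c\min\{m,p\sqrt d\}$.

Let $j=\min\{m/d,\lfloor p/k\rfloor\}\ge1$. By Jensen's inequality, discarding all but the first $j$ blocks does not increase the $L_p$-norm. With probability $2^{-kj}\ge2^{-p}$, all $j$ of their sign matrices fix $z_k$. By (ii) and Lemma~\ref{lem:rank} with $N=jd$ and $n=jd/k$,
\[
\norm S_{L_p}\ge\tfrac1{18}\min\bigl\{jd,\sqrt{pkjd}\bigr\}.
\]
If $j=\lfloor p/k\rfloor$, then $jk\ge p/2$ and $k\le\sqrt d$, so the minimum is at least $p\sqrt d/2$. Otherwise $jd=m$ and $p\ge(j+1)k\ge2k$. Maximality of $k$ then forces $2k>\sqrt d$. Hence $pk\ge jk^2>m/4$, and the minimum is at least $m/2$.

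Finally we pass from moments to \eqref{eq:goal}. Let $\ell=\log(1/\delta)$. Markov's inequality with $p=\ell$ gives \eqref{eq:goal} when $\eps\ge C\omega(\ell)$. For the converse, note that $\omega(Ap)\le A\omega(p)$ for $A\ge1$. So the two moment bounds and Lemma~\ref{lem:pz} give, for each $p\ge2$, a pair with $\Pr[|\err(x,y)|>c\,\omega(p)]\ge e^{-C_1p}$, where $C_1\ge1$ is an absolute constant. Take $p=\ell/(2C_1)$, which is at least $2$ for small $\delta$. The probability is then larger than $\delta$, and $\omega(p)\ge\omega(\ell)/(2C_1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:set}]
Let $k$ be the largest power of two that is at most $\min\{d,m,\frac12\log_2M\}$, and let $T=\lfloor\sqrt M\rfloor-1$. For a large number $\rho$, take the origin together with the points
\[
\rho^j\sigma/\sqrt k,\qquad1\le j\le T,\quad\sigma\in\{\pm1\}^k\times\{0\}^{d-k}.
\]
There are $1+2^kT\le M$ points. For every $B$, some $\sigma$ has $B\sigma/\sqrt k=z_k$. As in (i), the kernel estimates between the origin and the $T$ multiples of this $\sigma$ are $\frac1m\sum_{i<m}\cos(\rho^j\xi_{\lfloor i/k\rfloor})$.

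Let $\rho\to\infty$. The true kernel values tend to $0$. For every nonzero integer vector $(n_j)$ we have $|\sum_jn_j\rho^j|\to\infty$. So all nontrivial Fourier coefficients of the joint law of the angles $\rho^j\xi_l\bmod2\pi$ tend to $0$, and the angles converge in law to iid uniform ones. In the limit the $T$ errors are independent. Each equals $\frac km\sum_{l\le N}Y_l$ plus an independent symmetric remainder, where $N=\lfloor m/k\rfloor$ and the $Y_l$ are iid cosines of uniform angles.

The $Y_l$ are symmetric, with $|Y_l|\le1$ and $\E|Y_l|=2/\pi$. By the contraction principle and Jensen's inequality, the $L_p$-norm of their sum is comparable to that of a sum of $N$ random signs, which is of order $\min\{N,\sqrt{Np}\}$ \cite{Mon90}. Apply Lemma~\ref{lem:pz} with $p$ a small constant multiple of $\log M$. Each limiting error then exceeds $c\min\{1,\sqrt{k\log M/m}\}\ge c'\omega(\log M)$ in absolute value with probability at least $M^{-1/4}$. At least one of them does so with probability at least $1-\exp(-TM^{-1/4})>1/2$. This event is open, so it also has probability above $1/2$ for a large finite $\rho$.
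\end{proof}

\section{One-bit features and kernel density estimation}\label{sec:apps}

One-bit features estimate the angle $\vartheta$ between nonzero vectors $x,y$ by the normalized Hamming distance
\[
\mathrm{Ham}(x,y)=\tfrac1m\#\{i:\operatorname{sign}(Vx)_i\ne\operatorname{sign}(Vy)_i\}.
\]
Each term depends on two Gaussians, so Theorem~\ref{thm:hw} does not apply. Lemma~\ref{lem:field} still does.

\begin{theorem}\label{thm:bit}
Let $V$ be a Gaussian design, and let $z_1,z_2$ be an orthonormal basis of a plane containing $x$ and $y$. For all $p\ge2$,
\[
\norm{\mathrm{Ham}(x,y)-\vartheta/\pi}_{L_p}\le C\max_{l=1,2}\bigl\|\tfrac1m\norm{Vz_l}_2^2-1\bigr\|_{L_p}.
\]
The left-hand side is at most $C\omega(p)$ for both forms of Fastfood, and at most $Cp/\sqrt m$ for the signed circulant design.
\end{theorem}
\begin{proof}
Condition on the seed. Write $((Vz_1)_i,(Vz_2)_i)^T=W_ig$, where $W_i$ has two orthonormal rows. The $i$th indicator is $\phi(\arg W_ig)$ for a $\pi$-periodic function $\phi$ with values in $\{0,1\}$ and mean $\vartheta/\pi$. The function $\psi(\alpha)=-\int_0^\alpha(\phi-\vartheta/\pi)$ is $\pi$-periodic and $1$-Lipschitz, and $|\psi|\le\pi/2$.

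Let $O$ be the counterclockwise rotation of $\R^2$ by a right angle, and set $u(v)=\psi(\arg v)Ov$ with $u(0)=0$. This field is odd, it is orthogonal to $v$, and
\[
Du=\psi'\cdot\frac{(Ov)(Ov)^T}{\norm v_2^2}+\psi\cdot O .
\]
So $\norm{Du}\le3$ and $\A u=\phi-\vartheta/\pi$. The odd field $U(g)=\sum_iW_i^Tu(W_ig)$ therefore has divergence $S=m(\mathrm{Ham}(x,y)-\vartheta/\pi)$.

Let $W$ be the stack of the $W_i$. Then $DU=W^TAW$ with $A$ block diagonal and $\norm A\le3$. By H\"older's inequality for Schatten norms, $\norm{DU}\le3\norm{W^TW}$ and $\norm{DU}_F\le3\norm{W^TW}_F$. The matrix $W^TW$ is a sum of two matrices with the same nonzero eigenvalues as the covariances $\Sigma_1,\Sigma_2$ of $Vz_1,Vz_2$. By Lemma~\ref{lem:field}, the conditional $L_p$-norm of $S$ is at most $C(\Gamma_p(\Sigma_1)+\Gamma_p(\Sigma_2))$.

The first claim now follows from $\norm Q_{L_p}\asymp\Gamma_p$ in Lemma~\ref{lem:dom}, after taking $L_p$-norms over the seed. The other claims follow as in Section~\ref{sec:ffproof}, since Lemma~\ref{lem:cov} covers cyclic groups.
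\end{proof}

This construction is specific to functions of the angle. In two or more variables, a bounded function need not be the divergence of a Lipschitz field \cite{McM98}. We leave open whether Theorem~\ref{thm:hw} extends to all bounded even functions of several Gaussians each.

Since our upper bounds are on moments, they also pass to averages without loss. Given a finite set $\mathcal X\subset\R^d$, the kernel density estimator of \cite{MSW26} stores the mean of $F(x)$ over $\mathcal X$ and returns its inner product with $F(y)$. Its analysis there uses $m=O(\eps^{-2}\log^2(d/\eps\delta))$.

\begin{corollary}
Let $\eps,\delta\in(0,1/2)$. With simplified Fastfood and $m=O(\eps^{-2}\log^2(1/\delta))$, this estimator is within $\eps$ of $\frac1{|\mathcal X|}\sum_{x\in\mathcal X}\kk(x,y)$ with probability at least $1-\delta$, for each fixed $y$. The same holds for the kernels of Theorem~\ref{thm:radial}.
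\end{corollary}
\begin{proof}
The error is the average of $\err(x,y)$ over $x\in\mathcal X$. By Minkowski's inequality its $L_p$-norm is at most $C\omega(p)\le Cp/\sqrt m$. Apply Markov's inequality with $p=\max\{2,\log(1/\delta)\}$.
\end{proof}

\section*{AI use statement}
This paper, including its proofs, was written by an AI system.

\end{document}
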